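\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cO}{\mathcal O}

\title{A Short Convergence Proof for Semi-infinite\\ Nonconvex Constrained Min-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact dynamic barrier primal-dual method of Melcher, Alizadeh, Hiett, Jalilzadeh and Yazdandoost Hamedani treats nonconvex min-max problems with infinitely many nonconvex constraints. Under a {\L}ojasiewicz condition with exponent $\theta\in(0,1)$, their main theorem gives the complexities $\cO(\epsilon^{-3})$, $\cO(\epsilon^{-6\theta})$ and $\cO(\epsilon^{-3\theta/(1-\theta)})$ for stationarity, feasibility and slackness. We give a short proof for the same method and parameters. Each step is split into a descent step for the objective and a normalized gradient step for the constraint, and the constraint is summed over a single run of consecutive iterations. All three residuals are then $\cO(T^{-1/3})$ at one of the first $T$ iterates, and the last two vanish unless $\theta=1/2$. The argument also closes a gap in the original feasibility estimate.
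\end{abstract}

\section{Introduction}
In robust learning and design, one minimizes a worst-case loss subject to a requirement that must hold in every scenario. This leads to the problem
\begin{equation}\label{main}
\min_{x\in\mathbb R^n}\max_{y\in Y}\phi(x,y)\quad\text{s.t.}\quad \psi(x,w)\le0,\quad\forall w\in W,
\end{equation}
with nonempty closed convex sets $Y\subseteq\mathbb R^m$, $W\subseteq\mathbb R^\ell$ and smooth functions $\phi,\psi$ that need not be convex in $x$. Melcher et al.~\cite{melcher} introduced the inexact dynamic barrier primal-dual (iDB-PD) method for \eqref{main} and stated its iteration complexity in \cite[Theorem 4.2]{melcher}. The purpose of this paper is to prove that theorem by a simpler argument. We begin with the work on which the argument draws.

\subsection{Literature Review}
\paragraph{Dynamic barrier methods.}
The dynamic barrier direction is due to Gong, Liu and Liu~\cite{gong}, who analyzed it in continuous time. Cao et al.~\cite{cao} gave a discrete-time analysis for simple bilevel problems. The proof in \cite{melcher} works with the squared constraint violation, whose gradient is only locally Lipschitz. It bounds the local constant by two applications of a Robbins--Siegmund-type lemma, derives two weighted-average inequalities, and converts them into KKT bounds through $\theta$-dependent multiplier estimates. We know of no other proof of the theorem. The sequel \cite{sequel} allows merely concave inner problems, but it changes the subproblem, assumes bounded iterates, and needs $\cO(\epsilon^{-2/(1-\theta)})$ iterations.

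\paragraph{{\L}ojasiewicz exponents.}
Smoothness is known to exclude some {\L}ojasiewicz exponents, as one sees by following the gradient flow; see \cite[Remark 2.21]{rebjock} and \cite[Theorem 2.1]{masiha}. Our Lemma~\ref{lem:exponent} is an observation of the same kind, in which the obstruction is a bounded gradient.

\paragraph{Classical tools.}
Splitting a step into normal and tangential parts is standard in sequential quadratic programming \cite[Chapter 18]{nocedal}. We select the output iterate by the argument behind Pliss's lemma~\cite{pliss}, a discrete form of Riesz's rising sun lemma. Summing a recursion from its last reset is familiar from queueing theory~\cite{lindley}. What we need of these tools is proved below.

\paragraph{Contributions.}
We prove \cite[Theorem 4.2]{melcher} from two applications of the descent lemma and two telescoping sums. The squared violation, its local smoothness constant, the Robbins--Siegmund argument, the weighted-average theorem and the fractional-power multiplier estimates are all dispensed with. The only imported results are the standard facts on the inner problems in Proposition~\ref{prop:standard}, which \cite{melcher} also imports. Remark~\ref{rem:main} compares the two statements and identifies the gap in the original proof.

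\section{Preliminaries}
\paragraph{Notation.}
Norms are Euclidean and $[s]_+=\max\{s,0\}$. We write
\[
f(x)\triangleq\max_{y\in Y}\phi(x,y),\qquad g(x)\triangleq\max_{w\in W}\psi(x,w).
\]
The \emph{descent lemma} is the bound $|h(x+d)-h(x)-\nabla h(x)^\top d|\le\frac L2\|d\|^2$ for a function $h$ with $L$-Lipschitz gradient. The three assumptions in this section are those of \cite{melcher}, with one constant $C>0$ for both gradient bounds.

\begin{assumption}[Objective function]\label{as:obj}
(i) $\phi$ is continuously differentiable and $\nabla\phi$ is Lipschitz on $\mathbb R^n\times Y$. (ii) $\|\nabla_x\phi\|\le C$ on $\mathbb R^n\times Y$. (iii) The functions $\phi(x,\cdot)$ are $\eta_\phi$-strongly concave, or $Y=\mathbb R^m$ and they satisfy the Polyak--{\L}ojasiewicz inequality $c_\phi^2(f(x)-\phi(x,y))\le\|\nabla_y\phi(x,y)\|^2$.
\end{assumption}

\begin{assumption}[Constraint function]\label{as:con}
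Conditions (i)--(iii) also hold with $(\psi,W,g)$ in place of $(\phi,Y,f)$, with constants $\eta_\psi$ and $c_\psi$.
\end{assumption}

\begin{proposition}[Standard facts]\label{prop:standard}
Let Assumptions \ref{as:obj} and \ref{as:con} hold.
\begin{enumerate}
\item[(a)] The functions $f$ and $g$ have Lipschitz gradients \cite[Lemma A.5]{nouiehed}, \cite[Lemma 4.3]{lin}.
\item[(b)] There are $K\ge1$ and $\delta_w\in(0,1)$ such that, for all $x\in\mathbb R^n$ and $w\in W$, $M$ steps of projected gradient ascent on $\psi(x,\cdot)$ from $w$ return $w'\in W$ with
\[
g(x)-\psi(x,w')\le K\delta_w^M\big(g(x)-\psi(x,w)\big).
\]
The same holds for $\phi$ with some $\delta_y\in(0,1)$, and for accelerated ascent in the strongly concave case \cite{karimi,nesterov}.
\end{enumerate}
\end{proposition}

We fix a common Lipschitz constant $L>0$ for $\nabla f$, $\nabla g$, $\nabla_x\phi(\cdot,y)$ and $\nabla_x\psi(\cdot,w)$. The functions $f$, $g$, $\phi(\cdot,y)$ and $\psi(\cdot,w)$ are themselves $C$-Lipschitz.

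\subsection{Regularity Assumption}
\begin{assumption}\label{as:reg}
There are $\mu>0$ and $\theta\in(0,1)$ such that, for all $x\in\mathbb R^n$ and $w\in W$,
\begin{equation}\label{eq:reg}
[\psi(x,w)]_+^{2\theta}\le\mu\,[\psi(x,w)]_+\|\nabla_x\psi(x,w)\|.
\end{equation}
\end{assumption}

\begin{remark}
Both \eqref{eq:reg} and the gradient bound are imposed on all of $\mathbb R^n$. Lemma~\ref{lem:exponent} shows that, as a result, either $\theta=1/2$ or every point is feasible. Other exponents become meaningful if \eqref{eq:reg} is required only along the iterates. Our argument gives the three rates in that setting too; see Section~\ref{sec:local}, which the main theorem does not use.
\end{remark}

\section{Proposed Approach}\label{sec:approach}
Algorithm~\ref{alg} is the iDB-PD method with a constant stepsize. As in the analysis of \cite{melcher}, $N_k$ and $M_k$ count the ascent steps that produce $y_k$ and $w_k$.

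\begin{algorithm}[ht]
\caption{The iDB-PD method of \cite{melcher}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\mathbb R^n$, $y_{-1}\in Y$, $w_{-1}\in W$, and parameters $\gamma$, $\alpha_k$, $N_k$, $M_k$
\For{$k=0,\dots,T-1$}
\State $y_k\gets$ result of $N_k$ ascent steps on $\phi(x_k,\cdot)$ from $y_{k-1}$
\State $w_k\gets$ result of $M_k$ ascent steps on $\psi(x_k,\cdot)$ from $w_{k-1}$
\State $a_k\gets\nabla_x\phi(x_k,y_k)$, \quad $b_k\gets\nabla_x\psi(x_k,w_k)$
\State $\lambda_k\gets\big[\alpha_k\|b_k\|-b_k^\top a_k\big]_+/\|b_k\|^2$ if $[\psi(x_k,w_k)]_+\|b_k\|>0$, and $\lambda_k\gets0$ otherwise
\State $d_k\gets-a_k-\lambda_kb_k$, \quad $x_{k+1}\gets x_k+\gamma d_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Call $k$ \emph{active} if $\psi(x_k,w_k)>0$. By \eqref{eq:reg}, this is equivalent to the test in line 6. Our approach is to remove the barrier term from $d_k$ before estimating anything. Let $u_k\triangleq b_k/\|b_k\|$ if $k$ is active and $u_k\triangleq0$ otherwise, and put
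\begin{equation}\label{eq:split}
v_k\triangleq d_k+\alpha_ku_k,\qquad s_k\triangleq\gamma\alpha_k,\qquad\text{so that}\qquad x_{k+1}=x_k+\gamma v_k-s_ku_k.
\end{equation}
The direction $v_k$ satisfies
\begin{equation}\label{eq:v}
u_k^\top v_k\le0,\qquad a_k^\top v_k\le-\|v_k\|^2,\qquad\|v_k\|\le C.
\end{equation}
For inactive $k$ this is clear, since $v_k=-a_k$. For active $k$, line 6 gives $v_k=-a_k+m_ku_k$ with $m_k=\min\{\alpha_k,u_k^\top a_k\}$. Thus $u_k^\top v_k=m_k-u_k^\top a_k\le0$, with strict inequality only if $m_k=\alpha_k>0$. It follows that $(a_k+v_k)^\top v_k=m_ku_k^\top v_k\le0$. This is the second inequality, and it implies $\|v_k\|\le\|a_k\|\le C$.

\section{Convergence Analysis}
By \eqref{eq:v}, the step $\gamma v_k$ is a descent step for the objective that does not raise the linearized constraint. The steps $-s_ku_k$ have bounded total length, so they cost the objective only a constant. Hence $\gamma\sum_k\|v_k\|^2$ is bounded, which gives stationarity. For feasibility, we look back from the output iterate to the last inactive iteration. There the violation was $\cO(\gamma)$, and since then the steps $-s_ku_k$ have outweighed all errors.

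Below, $\cO(\cdot)$ refers to $T\to\infty$ or $\epsilon\to0$. Its constants may depend on the problem data, the starting points and $c,\bar\gamma,\omega$.

\begin{theorem}[{\cite[Theorem 4.2]{melcher}}]\label{thm}
Let Assumptions \ref{as:obj}, \ref{as:con} and \ref{as:reg} hold, with $f$ bounded below. Fix the starting points and any $c,\bar\gamma>0$. There is $\omega_0>0$ with the following property. If $\omega\in(0,\omega_0]$ and Algorithm~\ref{alg} is run with
\begin{equation}\label{eq:param}
\alpha_k=\frac{T^{1/3}}{(k+2)^{1+\omega}},\quad
\gamma=\min\Big\{\frac c{T^{1/3}},\bar\gamma\Big\},\quad
N_k\ge\frac{2\log(k+1)}{1-\delta_y},\quad
M_k\ge\frac{\log T}{1-\delta_w},
\end{equation}
then some $t\in\{0,\dots,T-1\}$ satisfies
\begin{equation}\label{eq:rate}
\max\big\{\|\nabla f(x_t)+\lambda_t\nabla g(x_t)\|,\ [g(x_t)]_+,\ |\lambda_tg(x_t)|\big\}=\cO(T^{-1/3}),
\end{equation}
and the last two residuals are zero if $\theta\ne1/2$. In particular, for every $\theta\in(0,1)$:
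\begin{enumerate}
\item (Stationarity) $T=\cO(\epsilon^{-3})$ suffices for $\|\nabla f(x_t)+\lambda_t\nabla g(x_t)\|\le\epsilon$;
\item (Feasibility) $T=\cO(\epsilon^{-6\theta})$ suffices for $[g(x_t)]_+\le\epsilon$;
\item (Slackness) $T=\cO(\epsilon^{-3\theta/(1-\theta)})$ suffices for $|\lambda_tg(x_t)|\le\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof occupies Sections \ref{sec:max}--\ref{sec:proof} of the Appendix.
\end{proof}

\begin{remark}\label{rem:main}
We compare the theorem and its proof with \cite{melcher}. In both examples below, $n=1$ and $Y=W=\{0\}$.

\noindent\textbf{(i) Parameters:} The schedule of \cite{melcher}, including the explicit version in its appendix, is a special case of \eqref{eq:param}. It makes one choice of $c$ and $\bar\gamma$, and its $M_k$ is at least $\log T/(1-\delta_w)$. The residual-dependent term in that $M_k$ can therefore be dropped.

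\noindent\textbf{(ii) The lower bound on $f$:} This hypothesis is tacit in \cite{melcher}, where it is used in Lemma 6.7 and to bound $f(x_0)-f(x_T)$. We use it only for the latter purpose. It cannot be omitted: for $\phi=x$ and $\psi=-1$, the stationarity residual is always $1$.

\noindent\textbf{(iii) Smallness of $\omega$:} The original statement also asks for a small $\omega$. How small must depend on the data: for $\phi=0$ and $\psi=x$, every iterate has $g(x_k)\ge x_0-\sum_is_i\ge x_0-c/\omega$.

\noindent\textbf{(iv) The gap in the original proof:} In \cite[Section 6.4]{melcher}, a weighted average of $[g(x_k)]_+^{2\theta}$ is bounded by $\cO(1/(\gamma A_T)+1/A_T)$, where $A_T=\sum_{k<T}\alpha_k$, and this is taken to be $\cO(T^{-1/3})$. However, $\gamma A_T\le c/\omega$, so the bound does not tend to zero. By (iii), a proof has to use the smallness of $\omega$. Ours does so in \eqref{eq:budget}.
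\end{remark}

\section*{Appendix}
\section{Technical Appendices}
Throughout, the parameters satisfy \eqref{eq:param} and $T$ is large enough that $\gamma=cT^{-1/3}\le\min\{1,\frac1{2L}\}$. Then \eqref{eq:split} and \eqref{eq:v} give
\begin{equation}\label{eq:step}
s_k=\frac c{(k+2)^{1+\omega}},\qquad\sum_{k\ge0}s_k\le\frac c\omega,\qquad\|x_{k+1}-x_k\|\le C\gamma+s_k\le C+c.
\end{equation}

\subsection{Analysis of the maximization variables}\label{sec:max}
\begin{lemma}\label{lem:inner}
There is $\Delta>0$, independent of $k$, $T$ and $\omega$, such that
\begin{equation}\label{eq:err}
\|\nabla f(x_k)-a_k\|\le\frac\Delta{k+1},\qquad
\|\nabla g(x_k)-b_k\|\le\frac\Delta{\sqrt T},\qquad
g(x_k)-\psi(x_k,w_k)\le\frac\Delta T.
\end{equation}
\end{lemma}
\begin{proof}
Since $\log\delta\le\delta-1$, we have $\delta_w^{M_k}\le1/T\le1/(k+1)$. Let $E_k=g(x_k)-\psi(x_k,w_{k-1})$ be the gap before the ascent steps. Proposition~\ref{prop:standard}(b) and \eqref{eq:step} give $E_{k+1}\le\frac K{k+1}E_k+2C(C+c)$. So $E_k$ is uniformly bounded, and the third bound follows. The function $H=g-\psi(\cdot,w_k)$ is nonnegative and has a $2L$-Lipschitz gradient, so $\|\nabla H\|^2\le4LH$ by the descent lemma. This gives the second bound. The first is proved in the same way from $\delta_y^{N_k}\le(k+1)^{-2}$.
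\end{proof}

The inner solver enters the proof of Theorem~\ref{thm} only through \eqref{eq:err}. Warm starts may therefore be replaced by any initialization with the uniform error bounds used in \cite[Section 6.1]{melcher}, since those bounds imply \eqref{eq:err}.

\subsection{Required Lemma}
\begin{lemma}\label{lem:exponent}
Under Assumptions \ref{as:con} and \ref{as:reg}, either $\theta=1/2$ or $\psi\le0$ on $\mathbb R^n\times W$. In both cases, $\|b_k\|\ge1/\mu$ for every active $k$.
\end{lemma}
\begin{proof}
Suppose that $q=2\theta-1\ne0$ and that $h=\psi(\cdot,w)$ is positive at some point $z$. Wherever $h>0$ we have
\[
h^q\le\mu\|\nabla h\|\le\mu C.
\]
Let $\kappa=h(z)^{2q}/(2L\mu^2)>0$. If $q>0$, gradient ascent from $z$ with stepsize $1/L$ raises $h$ by at least $\|\nabla h\|^2/(2L)\ge\kappa$ at every step, contradicting $h^q\le\mu C$. If $q<0$, then $h$ takes no value in $(0,(\mu C)^{1/q})$, so by continuity $h>0$ everywhere. But gradient descent from $z$ then lowers $h$ by at least $\kappa$ at every step, again a contradiction.

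Thus an active $k$ can exist only if $\theta=1/2$, and then \eqref{eq:reg} reads $\|b_k\|\ge1/\mu$.
\end{proof}

\subsection{Proof of one-step analysis}
\begin{lemma}\label{lem:onestep}
Let $r_k\triangleq\Delta T^{-1/2}\gamma\|v_k\|+L\gamma^2\|v_k\|^2$. Then
\begin{align}
\textbf{(I)}\quad&f(x_{k+1})\le f(x_k)-\frac\gamma2\|v_k\|^2+\frac{\gamma\Delta^2}{(k+1)^2}+Cs_k&&\text{for all }k,\label{eq:f}\\
\textbf{(II)}\quad&g(x_{k+1})\le g(x_k)-s_k\Big(\|b_k\|-\frac\Delta{\sqrt T}-Ls_k\Big)+r_k&&\text{for active }k.\label{eq:g}
\end{align}
\end{lemma}
\begin{proof}
\textbf{Part (I):} As $f$ is $C$-Lipschitz, $f(x_{k+1})\le f(x_k+\gamma v_k)+Cs_k$. By the descent lemma, \eqref{eq:v} and \eqref{eq:err},
\[
f(x_k+\gamma v_k)\le f(x_k)-\gamma\|v_k\|^2+\frac{\gamma\Delta}{k+1}\|v_k\|+\frac{L\gamma^2}2\|v_k\|^2.
\]
Now use $\frac\Delta{k+1}\|v_k\|\le\frac14\|v_k\|^2+\frac{\Delta^2}{(k+1)^2}$ and $L\gamma\le\frac12$.

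\textbf{Part (II):} By \eqref{eq:split} and \eqref{eq:v}, $b_k^\top(x_{k+1}-x_k)\le-s_k\|b_k\|$. The descent lemma and \eqref{eq:err} give
\[
g(x_{k+1})\le g(x_k)-s_k\|b_k\|+\frac\Delta{\sqrt T}\big(\gamma\|v_k\|+s_k\big)+\frac L2\big(\gamma\|v_k\|+s_k\big)^2,
\]
and the last term is at most $L\gamma^2\|v_k\|^2+Ls_k^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}
\begin{proof}
\textbf{Choice of $\omega_0$.} Let $k_0=\lceil4\mu Lc\rceil$ and $G=[g(x_0)]_++k_0C(C+c)$, so that $g(x_{k_0})\le G$ by \eqref{eq:step}. The harmonic series diverges, so $\sum_{k=k_0}^{k_1}c/(k+2)>4\mu G$ for some $k_1$. By continuity, there is $\omega_0\in(0,1/6)$ such that
\begin{equation}\label{eq:budget}
\sum_{k=k_0}^{k_1}s_k\ge4\mu G\qquad\text{whenever }0<\omega\le\omega_0.
\end{equation}
None of $k_0,k_1,\omega_0$ depends on $T$. Fix such an $\omega$.

\textbf{Choice of $t$.} Summing \eqref{eq:f} gives
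\[
\frac\gamma2\sum_{k<T}\|v_k\|^2\le f(x_0)-\inf f+2\Delta^2+\frac{Cc}\omega.
\]
Hence $\sum_{k<T}\|v_k\|^2=\cO(T^{1/3})$ and, by Cauchy--Schwarz, $\sum_{k<T}\|v_k\|=\cO(T^{2/3})$. Therefore $\sum_{k<T}r_k\le BT^{-1/6}$ for a constant $B>0$. Put $\bar r=2BT^{-7/6}$, and let $i=t+1$ minimize $P_i=\sum_{k<i}(r_k-\bar r)$ over $0\le i\le T$. Then $-(t+1)\bar r\le P_{t+1}\le P_T\le-T\bar r/2$, and $P_{t+1}\le P_j$ for every $j$. Consequently,
\begin{equation}\label{eq:pliss}
t+1\ge\frac T2,\qquad\sum_{k=j}^t(r_k-\bar r)\le0\quad\text{for all }0\le j\le t.
\end{equation}

\textbf{Part 1 (stationarity).} Taking $j=t$ gives $r_t\le\bar r$, so $\|v_t\|\le\bar r\sqrt T/(\Delta\gamma)=\cO(T^{-1/3})$. Also $\alpha_t=\cO(T^{-2/3})$, and $\lambda_t\le\mu(\alpha_t+C)=\cO(1)$ by Lemma~\ref{lem:exponent}. Since $a_t+\lambda_tb_t=\alpha_tu_t-v_t$, \eqref{eq:err} yields
\begin{equation}\label{eq:stat}
\|\nabla f(x_t)+\lambda_t\nabla g(x_t)\|\le\|v_t\|+\alpha_t+\frac\Delta{t+1}+\lambda_t\|\nabla g(x_t)-b_t\|=\cO(T^{-1/3}).
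\end{equation}

\textbf{Part 2 (feasibility).} For large $T$ we have $t\ge k_1$, and each of
\[
\Delta/\sqrt T,\qquad Ls_k,\qquad\bar r/s_k=\cO(T^{\omega-1/6})
\]
is at most $1/(4\mu)$ for $k_0\le k<T$. So \eqref{eq:g} and Lemma~\ref{lem:exponent} give
\[
g(x_{k+1})\le g(x_k)-\frac{s_k}{4\mu}+(r_k-\bar r)\qquad\text{for active }k\ge k_0.
\]
Let $j\in\{k_0,\dots,t+1\}$ be the smallest index such that every $k$ with $j\le k\le t$ is active. Summing over these $k$ and using \eqref{eq:pliss}, we obtain
\[
g(x_{t+1})\le g(x_j)-\frac1{4\mu}\sum_{k=j}^ts_k.
\]
If $j=k_0$, the right side is at most $0$ by \eqref{eq:budget}. Otherwise $j-1$ is inactive. Then $g(x_{j-1})\le\Delta/T$ and $\|x_j-x_{j-1}\|\le C\gamma$, so the right side is at most $\Delta/T+C^2\gamma$. In both cases,
\[
[g(x_t)]_+\le[g(x_{t+1})]_++C(C\gamma+s_t)=\cO(T^{-1/3}).
\]

\textbf{Part 3 (slackness).} If $\lambda_t\ne0$, then $g(x_t)\ge\psi(x_t,w_t)>0$. Hence $|\lambda_tg(x_t)|=\lambda_t[g(x_t)]_+=\cO(T^{-1/3})$, and \eqref{eq:rate} is proved.

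Item 1 follows at once. If $\theta=1/2$, so do items 2 and 3, because $6\theta=3\theta/(1-\theta)=3$. If $\theta\ne1/2$, Lemma~\ref{lem:exponent} gives $g\le0$ and $\lambda_k=0$ for all $k$, so the residuals in items 2 and 3 are zero for every $T$.
\end{proof}

\subsection{Regularity only along the iterates}\label{sec:local}
This section goes beyond the theorem of \cite{melcher} and shows that the argument does not depend on the degeneracy found in Lemma~\ref{lem:exponent}. A typical constraint covered here is $\psi=\sqrt{1+x^2}-1$. It satisfies \eqref{eq:reg} with $\theta=3/4$ on bounded sets, but not with $\theta=1/2$ near $0$. We write $g_k=g(x_k)$ and $\psi_k=\psi(x_k,w_k)$.

\begin{proposition}
In Theorem~\ref{thm}, replace Assumption~\ref{as:reg} by the requirement that \eqref{eq:reg} hold at the pairs $(x_k,w_k)$, with $\theta\in(1/2,1)$ and $\mu$ independent of $T$ and $\omega$. Suppose also that $\delta_w^{M_k}\le\psi_k^{4\theta-2}/T$ for active $k$. Then, for every sufficiently small $\omega>0$, the three residuals at some $t<T$ are $\cO(T^{-1/3})$, $\cO(T^{-1/(6\theta)})$ and $\cO(T^{-(1-\theta)/(3\theta)})$, respectively.
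\end{proposition}

The extra condition on $M_k$ is the one used in \cite[Section 6.4]{melcher}. The formula for $M_k$ printed there has the opposite sign in the exponent of $\psi_k$.

\begin{proof}
Put $q=2\theta-1$, $p=1-q$ and $\tau=T^{-1/(6\theta)}$. Take $\omega<(1-\theta)/(6\theta)$, so that $\omega<p$ and $T^{\omega-1/6}=o(\tau^q)$. Section~\ref{sec:approach}, Lemmas \ref{lem:inner} and \ref{lem:onestep}, and the choice of $t$ remain valid.

Fix $k_0$ with $(k_0+2)^p\ge4\mu Lc$, and call $k\ge k_0$ \emph{far} if $g_k>2\max\{\tau,1/(k+2)\}$. For large $T$, a far $k$ has $\psi_k\ge g_k/2$, so it is active and $\|b_k\|\ge(g_k/2)^q/\mu$. Each of $\Delta/\sqrt T$, $Ls_k$ and $\bar r/s_k$ is at most a quarter of this lower bound. Thus \eqref{eq:g} gives
\begin{equation}\label{eq:far}
g_{k+1}\le g_k-\frac{s_kg_k^q}{8\mu}+(r_k-\bar r)\qquad\text{for far }k.
\end{equation}
Let $j\in\{k_0,\dots,t+1\}$ be the smallest index such that every $k$ with $j\le k\le t$ is far. Either $j=k_0$ or $j-1$ is not far. Since $\gamma\le c\tau$, \eqref{eq:step} gives $g_j\le A\max\{\tau,1/(j+2)\}$ in both cases, with $A>0$ independent of $T$ and $\omega$.

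Suppose that $g_{t+1}>A\tau$, and set $z_k=g_k+\sum_{i=k}^t(r_i-\bar r)$ for $j\le k\le t+1$. Then $z_k\le g_k$ by \eqref{eq:pliss}, and $z_{k+1}\le z_k-s_kg_k^q/(8\mu)$ by \eqref{eq:far}. Hence $z_k\ge z_{t+1}>A\tau$ throughout. This forces $j+2<1/\tau\le T^{1/3}$ and $z_j\le A/(j+2)$. Concavity of $z\mapsto z^p$ gives $z_{k+1}^p\le z_k^p-ps_k/(8\mu)$. Summing, we find for large $T$ that
\[
\frac{A^p}{(j+2)^p}\ge\frac p{8\mu}\sum_{k=j}^ts_k
\ge\frac{pc}{8\mu\omega}\big((j+2)^{-\omega}-(t+3)^{-\omega}\big)
\ge\frac{pc}{16\mu\omega}(j+2)^{-\omega}.
\]
Since $\omega<p$, this is impossible once $\omega<pc/(16\mu A^p)$. So $g_{t+1}\le A\tau$, and $[g_t]_+=\cO(\tau)$ by \eqref{eq:step}.

If $t$ is inactive, then $\lambda_t=0$ and \eqref{eq:stat} holds as before. If $t$ is active, then $\lambda_t=\cO(\psi_t^{-q})$. With the extra condition on $M_t$, the proof of Lemma~\ref{lem:inner} gives
\[
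g_t-\psi_t=\cO\big(\min\{1,\psi_t^{2q}\}/T\big)=\cO(\psi_t^q/T),\qquad\|\nabla g(x_t)-b_t\|=\cO(\psi_t^q/\sqrt T).
\]
So \eqref{eq:stat} again holds, and $0\le\lambda_tg_t=\cO(\psi_t^p+1/T)=\cO(\tau^p)=\cO(T^{-(1-\theta)/(3\theta)})$.
\end{proof}

\end{document}
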